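# Covariance Matching in Spatial Regression: A Sharp Threshold for Valid Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible intervals for a regression coefficient depend strongly on the spatial random effect in the model, and it has been unclear which choices can be trusted. We determine exactly when they can be trusted without any assumption on the response. Let $\kappa$ be the condition number of the covariance of a Gaussian *covariate*, relative to the closest covariance available to the random effects. Raise the marginal likelihood to a power $w\le 1$, where $w=1$ is the ordinary posterior, and use flat priors on coefficients and variances. If $w\kappa\le1$, the Type-S error of an equal-tailed credible interval is at most its nominal level. This holds in finite samples, for every graph, every response and every log-concave likelihood, including the Poisson. If $w\kappa>1$, the worst-case error is one. An ordinary spatial model therefore has the guarantee precisely when its random effects can reproduce the covariate in distribution. We extend the bound to a class of non-Gaussian covariates and find the exact cost of dimension reduction. For an intrinsic autoregressive covariate on a square lattice with $n$ regions, the best $q$ basis vectors have $\kappa$ of order $n/q$.

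**Keywords:** Spatial Confounding; Mixed Models; Type-S Error; Misspecification; Dimension Reduction

## 1. Introduction

A spatial random effect can absorb the same patterns as a spatially smooth covariate. Reich et al. (2006) and Hodges and Reich (2010) regarded the resulting increase in posterior variance as a defect, and proposed restricting the random effect to be orthogonal to the covariates. Hughes and Haran (2013) combined this restricted spatial regression (RSR) with a small set of basis vectors.

Khan and Calder (2022) showed that RSR typically reports less uncertainty than a non-spatial (NS) model; see also Hanks et al. (2015), Zimmerman and Ver Hoef (2022) and, for another view, Bradley (2024). Their simulations also contain a finding that their theory does not address. In their main Poisson study, the NS and RSR models declared a null coefficient significant in 67% to 79% of data sets. The unrestricted intrinsic conditional autoregressive (ICAR) model did so in 3% to 7%, although it was the wrong model in two of the three settings. This raises three questions. Why should a misspecified spatial model be calibrated? Which models share the property? Does it survive dimension reduction?

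Much of the later theory concerns consistency and identifiability (Gilbert et al., 2025; Datta and Stein, 2025; Huang, 2026). Valid intervals have been built by restricting the error covariance (Müller and Watson, 2022) or the smoothness of the mean response (Burt et al., 2025). We place the assumptions on the covariate instead, which Paciorek (2010) also treated as random.

That idea has a long history. The correlation $t$-test is exact if either variable is spherical normal, as follows from the geometry in Fisher (1915). Barrios et al. (2012) made a related point about clustered assignment, and conditional randomization tests calibrate any statistic when the law of the covariate is known (Candès et al., 2018). The closest results we know for mixed models are those of Yang et al. (2014), on the mean of genetic association statistics, and Wang et al. (2021), who proved that model-based standard errors are asymptotically valid under misspecification in equally allocated cluster-randomized trials. Both concern linear models.

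In this paper we give a finite-sample guarantee for the credible intervals of generalized linear mixed models, together with an exact description of the models that have it. Section 2 sets out the models. Section 3 states the results and Section 4 discusses their scope. Conditions are collected in Appendix A and proofs in Appendix B.

## 2. Background

### 2.1. Posterior Inference in Spatial Mixed Models

Let $Y$ be the response, $X\in\mathbb R^n$ the covariate of interest and $Z$ the matrix of other covariates. The analyst uses a likelihood $p(y\mid\eta,\varphi)$, with nuisance parameter $\varphi$ and linear predictor

$$
\eta=\beta X+Z\gamma+\delta,\qquad \delta\sim N(0,C(s)),\qquad C(s)=\sum_{j=1}^J s_jK_j. \tag{1}
$$

The matrices $K_j$ are known and the variances $s_j>0$ are unknown. For the observed $y$, the marginal likelihood is

$$
M(v,s,\varphi)=\int p(y\mid\eta,\varphi)\,N(d\eta;v,C(s)).
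$$

We also allow the *linear model* $Y=\eta$. There the error variance is one of the $s_j$, and $M$ is the $N(v,C(s))$ density at $y$.

For $0<w\le1$, we consider the posterior proportional to

$$
M(\beta X+Z\gamma,s,\varphi)^w\,\pi(\beta,s)\,d\beta\,ds\,d\gamma\,\Lambda(d\varphi). \tag{2}
$$

Powers $w<1$ are a familiar response to misspecification (Bissiri et al., 2016). Note that we apply the power after integrating out $\delta$. When the posterior is nearly normal, this widens intervals by about $w^{-1/2}$.

Let $P$ be the posterior probability that $\beta\le0$. The equal-tailed $100(1-\alpha)\%$ interval can exclude zero only if $\min(P,1-P)\le\alpha/2$. When $X$ has no effect, we call this event a *Type-S error*, following Khan and Calder. If (2) cannot be normalized, no interval is reported. Appendix A.2 gives conditions that rule this out.

For areal data on a connected graph, let $Q$ be the graph Laplacian, with nonzero eigenvalues $\lambda_1\le\dots\le\lambda_{n-1}$. We write the ICAR covariance as

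$$
\Sigma_Q=Q^{+}+\mathbf 1\mathbf 1^T/(n\lambda_{n-1}).
$$

The second term makes it invertible. It does not affect the ordinary posterior of $\beta$ when $Z$ contains an intercept.

### 2.2. Measuring Spatial Confounding

Suppose that $X=Z\mu+\xi$, where $\xi\sim N(0,K)$ given $(Y,Z)$. This is the null hypothesis that the part of $X$ not explained by $Z$ is unrelated to the response. It places no restriction on the law of $Y$. The response may be nonstationary, overdispersed, driven by omitted variables that are independent of $\xi$, or simply a fixed vector.

**Definition 1.** The *mismatch* between model (1) and the covariate is

$$
\kappa(K)=\min\{\kappa\ge1:\ C(c)\preceq K\preceq\kappa\,C(c)\text{ for some }c\in[0,\infty)^J\},
$$

with $\kappa(K)=\infty$ if there is no such $\kappa$. Here $\preceq$ is the positive semidefinite order.

When $\kappa(K)=1$, the vector $\beta\xi$ has the law of one of the model's own random effects. This is spatial confounding in its most complete form. Table 1 gives examples, including the BYM model of Besag et al. (1991).

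**Table 1.** Special cases of (1).

| Model | Components $K_j$ | Mismatch for $K=\Sigma_Q$ |
|---|---|---|
| NS (linear) | $I$ | $\lambda_{n-1}/\lambda_1$ |
| ICAR | $\Sigma_Q$ | $1$ |
| BYM, or linear ICAR with noise | $I,\ \Sigma_Q$ | $1$ |
| Reduced rank | $I$, and $B$ of rank $q$ | at least $\lambda_{n-1}/\lambda_{q+1}$ |

## 3. Consequences of Covariance Matching

### 3.1. Frequentist Properties of the Marginal Posterior

Our condition on the prior says that moving variance from the fixed effect to the random effects never lowers the prior density. For a given $c\in[0,\infty)^J$, we require that $\pi$ be even in $\beta$ and that

$$
\pi\big(b,\ s+(\beta^2-b^2)c\big)\ge\pi(\beta,s)\qquad\text{for all }0<b<\beta\text{ and all }s. \tag{3}
$$

The flat prior satisfies (3) for every $c$. So does $h(\beta)g(s)$ whenever $h$ is symmetric and unimodal and $g$ is nondecreasing in each variance. This includes conjugate gamma kernels on the precisions with shape $-1$. Proper priors are also possible: if $\beta\sim N(0,\sigma^2)$ and the $s_j$ are independent exponentials with rates $a_j$, then (3) holds when $2\sigma^2\sum_ja_jc_j\le1$.

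**Theorem 1.** Assume A.1[1] and A.1[2], and suppose that $C(c)\preceq K\preceq\kappa C(c)$ for a $c$ at which (3) holds. If $\kappa>1$, assume also that the likelihood is log-concave (A.1[3]). Then for every $w\le1/\kappa$ and every $\alpha\in(0,1)$,

$$
\Pr(P\le\alpha/2\mid Y,Z)\le\alpha/2
\qquad\text{and}\qquad
\Pr(P\ge1-\alpha/2\mid Y,Z)\le\alpha/2 .
$$

In particular, the Type-S error rate is at most $\alpha$.

*Proof:* See Appendix B.1 and B.2.

For example, suppose the covariate is an ICAR field plus independent Gaussian noise, with both variances unknown. Fit the Poisson BYM model with flat priors. The ordinary 95% interval then has Type-S error at most 5%, on every connected graph and however the counts were generated. The variances of the covariate need not be estimated.

For the linear model, the conclusion extends to every value of the coefficient.

**Corollary 1.** Suppose $Y=\beta_*X+e$, and that the assumptions of Theorem 1 hold with $e$ in place of $Y$. If the linear model is fitted with a prior that is flat in $\beta$, then the probability that the interval misses $\beta_*$ is at most $\alpha$, whatever the law of $e$.

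To see where these results come from, take $K=C(c)$. Averaging over the covariate gives

$$
E\,M(v+\beta\xi,s,\varphi)=M(v,s+\beta^2c,\varphi). \tag{4}
$$

On average, anything a spurious covariate explains is explained equally well by a larger random effect. Integrating (4) against a flat prior on $s$ produces a superharmonic function, as with the harmonic prior of C. Stein (1981). The proof extends (4) to mismatched covariances, and then converts this statement about averages into a sharp bound on posterior tail probabilities.

One might expect the guarantee to fade gradually as $w$ passes $1/\kappa$. It does not. Consider $m$ independent copies of the study region, so that $K$ and $K_j$ become $I_m\otimes K$ and $I_m\otimes K_j$. This leaves the mismatch unchanged. With flat priors on $(\beta,s)$ and no other covariates, let $\mathcal E(w)$ be the supremum of the Type-S error rate over $m$, over responses, and over log-concave likelihoods together with the priors $\Lambda$ on their nuisance parameters.

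**Theorem 2.** For every $K\ne0$, every choice of $K_1,\dots,K_J$ and every $\alpha\in(0,1)$,

$$
\mathcal E(w)\ \begin{cases}\le\alpha&\text{if }w\kappa(K)<1,\\ =\alpha&\text{if }w\kappa(K)=1,\\ =1&\text{if }w\kappa(K)>1.\end{cases}
$$

Even among likelihoods with no nuisance parameter, the supremum is at least $2\Phi\big(\Phi^{-1}(\alpha/2)/\sqrt{w\kappa(K)}\big)$.

*Proof:* See Appendix B.3.

Thus the ordinary posterior is valid in this sense if and only if $K$ is a nonnegative combination of the $K_j$. For any other model with finite mismatch, $1/\kappa(K)$ is exactly the largest power that restores validity.

Normality of the covariate can be relaxed. A *Stein kernel* for $\xi$ is a symmetric matrix function $\tau$ such that

$$
E[\xi^TF(\xi)]=E\operatorname{tr}[\tau(\xi)\,DF(\xi)]
$$

for all smooth, compactly supported vector fields $F$. It acts as a local covariance, and for a Gaussian vector one can take $\tau=K$.

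**Theorem 3.** Assume A.1[1], A.1[3] and (3), with $C(c)$ positive definite. Let $X=Z\mu+\xi$. Suppose that, given $(Y,Z)$, the vector $\xi$ has an even density and a Stein kernel with $C(c)\preceq\tau\preceq\kappa C(c)$, and satisfies the log-Sobolev inequality A.1[4] with constant $\ell\ge1$. Then for $\alpha\le1/3$ the Type-S error rate is at most

1. $4\alpha\,\{2\log(2/\alpha)\}^{\ell}$ if $w\le1/\kappa$;
2. $\alpha$ if $w\le1/(6\ell\kappa)$.

*Proof:* See Appendix B.4.

The same threshold therefore works up to a logarithm, and a constant factor in $w$ restores the nominal level. Appendix A.1 verifies the assumptions for linear processes with non-Gaussian innovations, such as simultaneous autoregressions.

### 3.2. Implications for Dimension Reduction

Basis vectors are usually chosen to describe the residual pattern in the response. Theorems 1 and 2 show that robust inference on $\beta$ depends on how well they describe the covariate. Both the best basis and its cost can be found exactly.

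**Theorem 4.**

1. Let $K$ have eigenvalues $k_1\ge\dots\ge k_n>0$, with orthonormal eigenvectors $v_i$. Consider all models in which $K_1=I$ and the other components have their ranges in a common subspace of dimension $q<n$. The smallest possible mismatch is $k_{q+1}/k_n$. It is attained by adding to $I$ the single component $\sum_{i\le q}(k_i-k_n)v_iv_i^T$.

2. On the $\sqrt n\times\sqrt n$ lattice, let $X\sim N(0,\Sigma_Q)$. Fit the linear model with an intercept, flat priors, $w=1$, and components $I$ and $B_n$. Here $B_n$ is any nonrandom positive semidefinite matrix of rank $q_n\ge3$ with $B_n\mathbf 1=0$. If $q_n=o(n/\log n)$, there are fixed responses $y_n$ for which the Type-S error rate tends to one.

*Proof:* See Appendix B.5.

On the lattice, $\lambda_k$ is of order $k/n$. The best rank-$q$ model for an ICAR covariate therefore requires a power of order $q/n$. Part 2 shows that the failure occurs already for the ordinary Gaussian likelihood on a single map. It complements the likelihood-based criticism of low-rank models by M. Stein (2014).

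Other approximations fare much better. If $\tilde Q$ is a sparse precision matrix with $K^{-1}\preceq\tilde Q\preceq(1+\varepsilon)K^{-1}$, then the component $\tilde Q^{-1}$ has mismatch at most $1+\varepsilon$. An unknown range can be handled similarly. Take $K_j=(Q+a_jI)^{-d}$, with $d>0$ and the $a_j$ on a geometric grid of ratio $1+\varepsilon$. Then $w=(1+\varepsilon)^{-d}$ is valid simultaneously for all $K\propto(Q+aI)^{-d}$ with $a$ between the endpoints of the grid.

## 4. Discussion

The ability of a spatial random effect to imitate the covariate has been viewed as a source of excess variance. Our results show that, for the ordinary posterior, this ability is necessary and sufficient for inference that is valid for all responses. The resulting variance is not excessive, since the bound in Theorem 1 cannot be improved.

RSR models fall outside (1), because their covariance depends on $X$. By design they give the random effect no variance along $X$, which removes the mechanism in (4).

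The guarantee has limits. It averages over the covariate, and it does not protect against an omitted variable that is dependent on $\xi$. For non-linear models it concerns $\beta=0$, since other values need not have a meaning under misspecification. It also does not cover the common pairing of diffuse gamma priors on the precisions with a flat prior on $\beta$. Khan and Calder used diffuse gamma priors, and covariates built from low-frequency eigenvectors. Their simulations agree with the mechanism described here but are not literal instances of Theorem 1. Finally, we do not know whether the logarithm in Theorem 3 is necessary.

## Appendix A

### A.1. Conditions

1. The $K_j$ are nonzero and positive semidefinite, with positive definite sum in the linear model. The posterior has the form (2), with $\Lambda$ $\sigma$-finite. The likelihood, the $K_j$ and the priors do not depend on $X$.
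2. $X=Z\mu+\xi$, where $\mu$ is arbitrary and possibly random, and $\xi\sim N(0,K)$ given $(Y,Z)$.
3. The model is linear, or $\eta\mapsto p(y\mid\eta,\varphi)$ is finite and log-concave for each $\varphi$. This covers Poisson, negative binomial, logistic and probit regression.
4. For all bounded smooth $f$, $\operatorname{Ent}(f^2)\le2\ell\,E[\nabla f^T\tau\nabla f]$. Here $\operatorname{Ent}(g)=E[g\log g]-Eg\log Eg$, and functions are evaluated at $\xi$.

For an example satisfying Theorem 3, let $\xi=A\epsilon$ with $A$ invertible. Suppose the $\epsilon_i$ are independent, with even densities $e^{-V_i}$ and $1/\ell\le V_i''\le1$. Then $\epsilon_i$ has Stein kernel

$$
\tau_i(x)=e^{V_i(x)}\int_{|x|}^\infty te^{-V_i(t)}\,dt .
$$

This lies in $[1,\ell]$, because $V_i'(t)\le t\le\ell V_i'(t)$ for $t\ge0$. Hence $\tau=A\operatorname{diag}(\tau_i)A^T$ satisfies the required bounds with $\kappa=\ell\,\kappa(AA^T)$. Condition 4 follows from the Bakry–Émery criterion and $\tau_i\ge1$.

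### A.2. Propriety under Flat Priors

Consider the Poisson model, and restrict all vectors and matrices to the regions with $y_i>0$. Suppose that $D=[X\ Z]$ then has full column rank $p$ and that every $K_j$ has rank at least $d$. The posterior is proper if $wd>p+2J$.

To see this, bound the likelihood factors with $y_i=0$ by one. The remaining factors are proportional to log-concave densities in $\eta_i$. So $M(\cdot,s)$ is at most a constant times a log-concave density with fixed mean $m_0$ and covariance $\Sigma=\Sigma_0+C(s)$, where $\Sigma_0\succ0$. Such a density is at most

$$
a\,|\Sigma|^{-1/2}\exp\big(-b\|\Sigma^{-1/2}(v-m_0)\|\big),
$$

with $a,b>0$ depending only on the dimension (see Kim and Samworth, 2016). Therefore

$$
\int M^w\,d\beta\,d\gamma\lesssim|\Sigma|^{-w/2}\,|D^T\Sigma^{-1}D|^{-1/2}\lesssim(1+\|s\|)^{(p-wd)/2},
$$

which is integrable in $s$.

In the linear model with positive definite $K_j$, a full-rank design $D$ and $y$ outside its column space, the corresponding bound is $\|s\|^{(p-wn)/2}e^{-b/\|s\|}$. So $wn>p+2J$ suffices. For binary responses a flat variance prior can give an improper posterior, and the proper priors described after (3) should be used.

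## Appendix B. Proofs of Theorems

### B.1. Absorbing the Covariate into the Random Effect

Fix $(Y,Z)$ and define, with values in $[0,\infty]$,

$$
u(x)=\int_0^\infty\!\!\iiint M(\beta x+Z\gamma,s,\varphi)^w\,\pi(\beta,s)\,\Lambda(d\varphi)\,d\gamma\,ds\,d\beta .
$$

The flat prior on $\gamma$ gives $u(x+Z\mu)=u(x)$. Since $\pi$ is even in $\beta$,

$$
P=\frac{u(-\xi)}{u(\xi)+u(-\xi)} \tag{5}
$$

whenever the posterior is proper.

**Lemma 1.** Let $\zeta\sim N(0,K')$ with $C(c)\preceq K'\preceq\kappa C(c)$. Assume that $\kappa=1$ or that A.1[3] holds. Then for $t\ge0$,

$$
\big\{E\,M(v+\sqrt t\,\zeta,s,\varphi)^{1/\kappa}\big\}^\kappa\le M(v,s+tc,\varphi).
$$

*Proof.* For $\kappa=1$ this is the convolution identity (4). Otherwise put $f(x)=M(v+\sqrt t\,x,s,\varphi)$. It is log-concave by Prékopa's theorem. It is finite because a log-concave function is bounded by the exponential of an affine function. The matrices $C(c)$ and $K'$ have the same range. Choose coordinates on it in which $C(c)=I$ and $K'=\operatorname{diag}(k_i)$, so that $1\le k_i\le\kappa$.

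Theorem 1.1 of Dafnis and Paouris (2016) states that, for log-concave $g$, standard normal $W$ and $k\ge1$,

$$
\big\{E\,g(\sqrt k\,W)^{1/k}\big\}^k\le E\,g(W).
$$

By Jensen's inequality, it follows that $E\,g(\sqrt k\,W)^{1/\kappa}\le\{E\,g(W)\}^{1/\kappa}$ whenever $1\le k\le\kappa$. Apply this to $f$ one coordinate at a time. After each step, the partially integrated function is again log-concave by Prékopa's theorem. We obtain $\{Ef(\zeta)^{1/\kappa}\}^\kappa\le Ef(\zeta_0)$ with $\zeta_0\sim N(0,C(c))$. By (4), the right side is $M(v,s+tc,\varphi)$. ∎

**Lemma 2.** Under the assumptions of Lemma 1 and (3), let $r=1/(w\kappa)\ge1$. Then for all $x$ and $0<\rho<1$,

$$
\rho\,\big\|u(\rho x+\sqrt{1-\rho^2}\,\zeta)\big\|_{L^r}\le u(x). \tag{6}
$$

*Proof.* Write $s'=s+(1-\rho^2)\beta^2c$. By Minkowski's integral inequality and Lemma 1, the left side is at most

$$
\rho\int_0^\infty\!\!\iiint M(\rho\beta x+Z\gamma,s',\varphi)^w\,\pi(\beta,s)\,\Lambda(d\varphi)\,d\gamma\,ds\,d\beta .
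$$

By (3), $\pi(\beta,s)\le\pi(\rho\beta,s')$. Change variables to $(\rho\beta,s')$ and enlarge the range of $s'$ to the whole positive orthant. The result is $u(x)$. ∎

### B.2. Proof of Theorem 1 and Corollary 1

Let $\nu$ be standard Gaussian measure on $\mathbb R^n$, and let

$$
T_tf(x)=\int f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big)\,\nu(dz)
$$

be the Ornstein–Uhlenbeck semigroup. Write $\check u(x)=u(-x)$.

**Lemma 3 (Ratio Inequality).** Let $u:\mathbb R^n\to[0,\infty]$ be measurable, with $e^{-t}T_tu\le u$ for all $t>0$. Then for $0<\vartheta<1$,

$$
\nu\{0<u+\check u<\infty,\ \check u\le\vartheta u\}\le\frac{\vartheta}{1+\vartheta}.
$$

*Proof.* The strategy is to estimate, from both sides, a correlation between functions supported on this set and on its reflection. The ratio bound shows that the correlation is at most $\vartheta$. The Gaussian covariance identity shows that it is at least the odds of the set.

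*Step 1: smoothing.* We may assume that $u$ is finite somewhere and is not zero almost everywhere, since otherwise the set is null. The hypothesis then shows that $u$ is positive everywhere and finite almost everywhere.

Put $u_t=e^{-t}T_tu$. Up to a smooth positive factor, $u_t$ is a Laplace transform. It is finite on a dense convex set, hence everywhere, and so it is smooth and positive. It satisfies the same hypothesis as $u$. As $t\downarrow0$ it increases to a limit that is at most $u$. The limit equals $u$ almost everywhere, because $T_t\min(u,k)\to\min(u,k)$ in $L^2(\nu)$ for each $k$.

For $\vartheta'\in(\vartheta,1)$, almost every point of the set in the lemma therefore lies in $\{\check u_t<\vartheta'u_t\}$ for all small $t$. By Fatou's lemma, and then letting $\vartheta'\downarrow\vartheta$, it suffices to treat continuous, positive, finite $u$ and the open set $S=\{\check u<\vartheta u\}$. Its reflection $S'=\{u<\vartheta\check u\}$ is disjoint from $S$.

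*Step 2: projections.* Fix $h>0$. Let $R=e^{-h}T_h$ and $G=(I-R)^{-1}$. The operator $R$ is symmetric, preserves positivity, and has norm $e^{-h}$ on both $L^2(\nu)$ and $L^\infty(\nu)$. Thus $[f,g]=\langle f,(I-R)g\rangle$ is an equivalent inner product on $L^2(\nu)$. For a Borel set $A$, define

$$
\Pi_Af=\sum_{k\ge0}(1_{A^c}R)^k(1_Af).
$$

Then $\Pi_Af=f$ on $A$, and $(I-R)\Pi_Af=0$ off $A$. Hence $\Pi_A$ is the $[\cdot,\cdot]$-orthogonal projection onto $\{G\psi:\psi=0\text{ off }A\}$.

The series also defines $\Pi_A$ on all nonnegative functions. It is monotone and depends only on the values on $A$. Since $Ru\le u$, induction on the partial sums gives $\Pi_Au\le u$, and likewise $\Pi_A\check u\le\check u$. Therefore $B=\Pi_S\Pi_{S'}\Pi_S$ satisfies

$$
Bu\le\Pi_S\Pi_{S'}u\le\vartheta\,\Pi_S\Pi_{S'}\check u\le\vartheta\,\Pi_S\check u\le\vartheta^2\,\Pi_Su\le\vartheta^2u .
$$

*Step 3: the upper estimate.* Let $\psi$ be continuous with compact support $A\subset S$, and put $f=G\psi$. The function $G|\psi|$ is bounded, and $u$ is bounded away from zero on $A$. So for some constant $b$,

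$$
|f|\le G|\psi|=\Pi_AG|\psi|\le b\,\Pi_Au\le bu .
$$

It follows that, for every $k$,

$$
[f,B^kf]=\langle\psi,B^kf\rangle\le b\,\vartheta^{2k}\langle|\psi|,u\rangle .
$$

The operator $B$ is self-adjoint and nonnegative for $[\cdot,\cdot]$. For $f\neq0$, Jensen's inequality for its spectral measure gives

$$
\left(\frac{[f,Bf]}{[f,f]}\right)^k\le\frac{[f,B^kf]}{[f,f]} .
$$

Taking $k$th roots and letting $k\to\infty$ yields $[f,Bf]\le\vartheta^2[f,f]$. Since $\Pi_Sf=f$, this says that $[\Pi_{S'}f,\Pi_{S'}f]\le\vartheta^2[f,f]$.

For $\psi'$ continuous with compact support in $S'$, we have $\langle G\psi,\psi'\rangle=[\Pi_{S'}f,G\psi']$. By Cauchy–Schwarz,

$$
|\langle\psi,G\psi'\rangle|\le\vartheta\,\langle\psi,G\psi\rangle^{1/2}\langle\psi',G\psi'\rangle^{1/2}. \tag{7}
$$

As $h\downarrow0$, the Riemann sum $hG=h\sum_ke^{-kh}T_{kh}$ converges strongly to $G_0=\int_0^\infty e^{-t}T_t\,dt$. So (7) also holds for $G_0$.

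*Step 4: the lower estimate.* The relation $\nabla T_t=e^{-t}T_t\nabla$ gives the standard identity (Bakry et al., 2014)

$$
\operatorname{Cov}_\nu(f,g)=\sum_i\langle\partial_if,G_0\,\partial_ig\rangle .
$$

Take $f$ smooth with compact support in $S$, and $g=\check f$. Their derivatives are supported in $S$ and $S'$ respectively, and $fg=0$. By (7) and Cauchy–Schwarz,

$$
\Big(\int f\,d\nu\Big)^2=|\operatorname{Cov}_\nu(f,\check f)|\le\vartheta\operatorname{Var}_\nu(f).
$$

Letting $f\to1_S$ in $L^2(\nu)$ gives $\nu(S)^2\le\vartheta\,\nu(S)\{1-\nu(S)\}$, which is the claim. ∎

To prove Theorem 1, apply Lemma 2 with $K'=K$. Since $r\ge1$, the function $x\mapsto u(K^{1/2}x)$ satisfies the hypothesis of Lemma 3. Taking $\vartheta=\alpha/(2-\alpha)$ and using (5) gives $\Pr(P\le\alpha/2\mid Y,Z)\le\alpha/2$. Replacing $\xi$ by $-\xi$ gives the other tail.

For Corollary 1, the posterior of $\beta-\beta_*$ given the response $Y$ equals the posterior of $\beta$ given the response $e$. Apply Theorem 1 to the latter. ∎

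### B.3. Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, we find matrices that certify the mismatch and build likelihoods from them.

*Step 1: a certificate.* Fix $0<\kappa'<\kappa(K)$. The pairs of symmetric matrices $(A_1,A_2)$ with $A_1\preceq C(c)\preceq A_2$ for some $c\ge0$ form a convex cone. The cone is closed, because $c$ stays bounded when $A_2$ does. It does not contain $(K,\kappa'K)$.

By separation, there are symmetric $G,H$ such that $\operatorname{tr}(GA_1)\le\operatorname{tr}(HA_2)$ on the cone and $\operatorname{tr}(GK)>\kappa'\operatorname{tr}(HK)$. Taking $c=0$ shows that $G,H\succeq0$. Taking $A_1=A_2=K_j$ shows that $\operatorname{tr}(GK_j)\le\operatorname{tr}(HK_j)$. After adding a small multiple of $I$ to $H$, we have, for some $\varepsilon>0$,

$$
H\succeq\varepsilon I,\qquad \operatorname{tr}(GK_j)<\operatorname{tr}(HK_j)\ \text{ for all }j,\qquad \operatorname{tr}(GK)>\kappa'h, \tag{8}
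$$

where $h=\operatorname{tr}(HK)>0$.

*Step 2: the likelihoods.* Write $G=\sum_{i=1}^ng_ig_i^T$. Fix $\rho\in(0,1)$, $R>0$ and an integer $N$, and let $m\ge(N+1)n$. Let $\eta_1,\dots,\eta_m\in\mathbb R^n$ be the linear predictors of the $m$ copies. For $\varphi$ uniform on $\{1,\dots,N\}$, put

$$
L_\varphi(\eta)=\sum_{i=1}^ng_i^T\big(\rho\,\eta_i+\sqrt{1-\rho^2}\,\eta_{\varphi n+i}\big),
$$

$$
f_\varphi(\eta)=\exp\Big\{\min(L_\varphi(\eta),R)-\frac1{2m}\sum_{i=1}^m\eta_i^TH\eta_i\Big\}.
$$

Each $f_\varphi$ is log-concave and integrable, and its integral does not depend on $\varphi$. Use the likelihood $p(y\mid\eta,\varphi)\propto f_\varphi(\eta-y)$, with observed response $y=0$. We drop the normalizing constant below.

*Step 3: the limiting posterior.* Let $X_1,X_2,\dots$ be independent $N(0,K)$ vectors. Fix a realization with $m^{-1}\sum_{i\le m}X_iX_i^T\to K$. The value $L_\varphi(X)$ does not depend on $m$. By the law of large numbers for the random effects and bounded convergence, as $m\to\infty$,

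$$
M(\beta X,s,\varphi)\to e^{-\beta^2h/2-\operatorname{tr}(HC(s))/2}\;E\exp\min\Big(\beta L_\varphi(X)+\sqrt{\operatorname{tr}(GC(s))}\,W,\ R\Big), \tag{9}
$$

where $W$ is standard normal.

For domination, choose a unit vector $e$ with $e^TKe>0$ and $e^TK_je>0$ for all $j$. Put $t=\varepsilon\,e^TC(s)e$, which is comparable to $\|s\|$. Use $\eta_i^TH\eta_i\ge\varepsilon(e^T\eta_i)^2$ and evaluate the Gaussian integral. For some $b>0$ and all large $m$, this gives

$$
M\le e^R(1+t/m)^{-m/2}\exp\{-b\beta^2/(1+t/m)\}.
$$

The bound decreases in $m$, and its $w$th power is integrable in $(\beta,s)$ once $wm>2J+1$. So the posterior integrals converge.

Now let $R\to\infty$. The right side of (9) increases to

$$
\exp\big\{\beta L_\varphi(X)-\beta^2h/2-\operatorname{tr}((H-G)C(s))/2\big\},
$$

whose $w$th power is integrable by (8). Hence, almost surely, $P$ converges in this iterated limit to

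$$
P_N=\frac{\sum_\varphi k(-z_\varphi)}{\sum_\varphi\{k(z_\varphi)+k(-z_\varphi)\}},\qquad k(z)=\sqrt{2\pi}\,\Phi(z)e^{z^2/2},\qquad z_\varphi=\sqrt{w/h}\,L_\varphi(X).
$$

We can write $z_\varphi=\sigma(\rho W_0+\sqrt{1-\rho^2}\,W_\varphi)$, with independent standard normals $W_0,W_1,\dots$ and $\sigma^2=w\operatorname{tr}(GK)/h>w\kappa'$. By Fatou's lemma,

$$
\mathcal E(w)\ge\Pr\{\min(P_N,1-P_N)<\alpha/2\}.
$$

For $N=1$ there is no nuisance parameter, and $P_1=\Phi(-z_1)$. Letting $\kappa'\uparrow\kappa(K)$ proves the last assertion of the theorem, and with it the case $w\kappa(K)=1$.

*Step 4: the jump to one.* Suppose $w\kappa(K)>1$. Choose $\kappa'$ and $\rho$ so that $\sigma_1=\sigma\sqrt{1-\rho^2}>1$. The sums in $P_N$ are then dominated by their extreme terms, as in the frozen phase of the random energy model (Derrida, 1981).

Condition on $a=\sigma\rho W_0>0$, and let $b_N=\sqrt{2\log N}$. With probability tending to one as $N\to\infty$,

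$$
\max_\varphi|W_\varphi|\le b_N\qquad\text{and}\qquad\sigma_1\max_\varphi W_\varphi\ge\sigma_1b_N-a/2 .
$$

Since $k(z)\ge e^{z^2/2}$ for $z\ge0$, on this event

$$
\sum_\varphi k(z_\varphi)\ge N^{\sigma_1^2}e^{a\sigma_1b_N/2}.
$$

Since $k$ is increasing, $k(-z_\varphi)\le\sqrt{2\pi}\,e^{\sigma_1^2W_\varphi^2/2}$. Therefore

$$
E\sum_\varphi k(-z_\varphi)1\{|W_\varphi|\le b_N\}\le N\int_{-b_N}^{b_N}e^{(\sigma_1^2-1)x^2/2}\,dx\le2b_NN^{\sigma_1^2}.
$$

By Markov's inequality, $P_N\to0$ in probability. By symmetry, $P_N\to1$ when $W_0<0$. Hence $\mathcal E(w)=1$. ∎

### B.4. Proof of Theorem 3

Choose coordinates in which $C(c)=I$, and let $r=1/(w\kappa)\ge1$. Inequality (6) holds for every constant matrix $K'$ with $I\preceq K'\preceq\kappa I$. We turn this family of inequalities into a differential inequality, which can be used with the local covariance $\tau$. As in Step 1 of Lemma 3, we may assume that $u_t=e^{-t}T_tu$ is smooth and positive, and tends almost everywhere to $u\in(0,\infty)$.

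*Step 1: $u_t$ also satisfies (6).* Put $\sigma_t=\sqrt{1-e^{-2t}}$, and let $W_1,W_2$ be independent standard Gaussian vectors. Then

$$
u_t\big(\rho x+\sqrt{1-\rho^2}\,\zeta\big)=e^{-t}E_{W_1,W_2}\,u\Big(\rho(e^{-t}x+\sigma_tW_1)+\sqrt{1-\rho^2}\,(e^{-t}\zeta+\sigma_tW_2)\Big).
$$

The covariance of $e^{-t}\zeta+\sigma_tW_2$ lies between $I$ and $\kappa I$. Minkowski's inequality in $W_1$, Jensen's inequality in $W_2$, and (6) give the claim.

*Step 2: a differential inequality.* Raise (6) for $u_t$ to the power $r$. Multiplying $u_t^r$ by a smooth cutoff that equals one near $x$ only decreases the left side, so we may differentiate at $\rho=1$. This gives

$$
\operatorname{tr}(K'\nabla^2u_t^r)-x^T\nabla u_t^r\le r\,u_t^r
$$

at every $x$ and for every admissible $K'$. The same holds for $\check u_t$. Take $K'=\tau(x)$, and write

$$
\mathcal Lf=\operatorname{tr}(\tau\nabla^2f)-x^T\nabla f,\qquad\Gamma(f,g)=\nabla f^T\tau\nabla g,\qquad\Gamma(f)=\Gamma(f,f).
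$$

Then $\mathcal Lf+r\Gamma(f)\le1$ for both $f=\log u_t$ and $f=\log\check u_t$. Let $F=\log(u_t\check u_t)$ and $D=\log(u_t/\check u_t)$. Adding the two inequalities gives

$$
\mathcal LF+\tfrac r2\Gamma(F)+\tfrac r2\Gamma(D)\le2 .
$$

*Step 3: a Hardy inequality.* This step follows the supersolution construction of Devyver et al. (2014). For smooth, compactly supported $\psi$, the Stein identity gives $E[\psi^2\mathcal LF]=-2E[\psi\Gamma(\psi,F)]$. Also,

$$
2\psi\Gamma(\psi,F)-\tfrac r2\psi^2\Gamma(F)\le\tfrac2r\Gamma(\psi).
$$

Hence

$$
E[\psi^2\Gamma(D)]\le\frac4rE\psi^2+\frac4{r^2}E\,\Gamma(\psi). \tag{10}
$$

Since $\tau$ is bounded, cutoffs tending to one show that $E\,\Gamma(D)\le4/r$. They also extend (10) to bounded smooth $\psi$ with $E\,\Gamma(\psi)<\infty$.

*Step 4: Herbst's argument.* Let $D_k=k\tanh(D/k)$. This function is bounded and odd, so $ED_k=0$, and $\Gamma(D_k)\le\Gamma(D)$. For $0<\theta<r$, take $\psi=e^{\theta D_k/2}$ in (10) and rearrange:

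$$
E[\psi^2\Gamma(D_k)]\le\frac{4r}{r^2-\theta^2}E\psi^2 .
$$

By A.1[4],

$$
\frac d{d\theta}\,\frac{\log Ee^{\theta D_k}}{\theta}=\frac{\operatorname{Ent}(\psi^2)}{\theta^2E\psi^2}\le\frac{2\ell r}{r^2-\theta^2}.
$$

Integrate from zero. Then let $k\to\infty$ and $t\downarrow0$, using Fatou's lemma and (5). We obtain

$$
E\Big(\frac{1-P}P\Big)^\theta\le\Big(\frac{r+\theta}{r-\theta}\Big)^{\ell\theta},\qquad0<\theta<r. \tag{11}
$$

Let $b=\log\{(2-\alpha)/\alpha\}$, which exceeds one. By symmetry and Markov's inequality, the Type-S error rate is at most $2e^{-\theta b}$ times the right side of (11). Taking $\theta=1-1/b$ gives the bound

$$
2e^{1-b}(2b)^\ell\le4\alpha\{2\log(2/\alpha)\}^\ell .
$$

If $r\ge6\ell$, take $\theta=2$. The right side of (11) is then at most $\{(3\ell+1)/(3\ell-1)\}^{2\ell}\le4$. The error rate is therefore at most $8\alpha^2/(2-\alpha)^2$, which is at most $\alpha$ for $\alpha\le1/3$. ∎

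### B.5. Proof of Theorem 4

*Part 1.* Every $C(c)$ has the form $aI+B$, with $B\succeq0$ of rank at most $q$. If $C(c)\preceq K$, then $a\le k_n$. There is a unit vector $x$ in the span of $v_1,\dots,v_{q+1}$ with $Bx=0$. If $K\preceq\kappa C(c)$, then

$$
k_{q+1}\le x^TKx\le\kappa a\le\kappa k_n .
$$

Conversely, $C=k_nI+\sum_{i\le q}(k_i-k_n)v_iv_i^T$ satisfies $C\preceq K\preceq(k_{q+1}/k_n)C$.

*Part 2.* Integrating out the intercept reduces the problem to $\mathbf 1^\perp$, where $X\sim N(0,Q^+)$. Drop the subscript $n$. Choose a unit vector $y$ with $By=0$ in the span of the eigenvectors for $\lambda_1,\dots,\lambda_{q+1}$. Put $t=s_2/s_1$ and $a_t=X^T(I+tB)^{-1}X$. Since $(I+tB)^{-1}y=y$, integrating out $s_1$ leaves the posterior density

$$
|I+tB|^{-1/2}\,\big(1-2\beta X^Ty+\beta^2a_t\big)^{-(n-5)/2},
$$

up to a constant.

Let $X_0$ be the projection of $X$ onto the kernel of $B$. Almost surely, $(X^Ty)^2<\|X_0\|^2\le a_t\le\|X\|^2$ for all $t$. The posterior is therefore proper, because $q\ge3$. Given $t$, the coefficient $\beta$ has a Student distribution with $n-6$ degrees of freedom. Its ratio of location to scale has the sign of $X^Ty$, and has absolute value at least

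$$
\sqrt{n-6}\,|X^Ty|/\|X\|, \tag{12}
$$

uniformly in $t$.

The eigenvalues of the lattice are $4\sin^2\{\pi i/(2\sqrt n)\}+4\sin^2\{\pi j/(2\sqrt n)\}$ for $0\le i,j<\sqrt n$, so $\lambda_k\asymp k/n$. Thus $X^Ty$ is normal with variance at least $1/\lambda_{q+1}\asymp n/q$, while $E\|X\|^2=\operatorname{tr}Q^+\asymp n\log n$. When $q=o(n/\log n)$, the quantity (12) tends to infinity in probability. Hence $\min(P,1-P)\to0$ in probability. ∎
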